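\documentclass[prl,fleqn,preprint]{revtex4}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{A universal tail bound for sequence alignment, and the largest
insertion--deletion ball over a large alphabet}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We map the longest common subsequence (LCS) of an arbitrary fixed sequence
and a random sequence over $q$ letters to the maximum of a random walk,
keeping the correlations that the Bernoulli matching model discards. This
gives a closed-form bound on the upper tail of the LCS length for every
fixed sequence, every $q$ and all finite lengths. For uniform letters, large
$q$ and comparable lengths, the cyclic sequence attains the exponential rate
of the bound up to an error $O(e^{-cbq})$. Here $b$ is the matched fraction,
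which may range from just above its typical value, of order $q^{-1/2}$, to
just below its maximum. In this range we thereby determine the growth rate
of the largest insertion--deletion ball, and the list-decoding threshold of
uniformly random codes, to all orders in $1/q$. For local alignment with a
fixed linear gap cost, where a mismatch costs two gaps, we obtain a
finite-size bound of Karlin--Altschul form. For large $q$ its exponent is
within $2^{-q}$ of the best one that holds for all fixed sequences.
\end{abstract}
\maketitle

\section{Introduction}

To judge whether an alignment is significant one needs the probability that
an unrelated sequence would align equally well. In a database search one
sequence, the query $x=x_1\dots x_m$, is given, and only the other, the text
$T=T_1\dots T_n$, is modelled as random. The simplest score that allows gaps
is the length of the longest common subsequence (LCS) \cite{CS}. For
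prefixes of lengths $i$ and $j$ it satisfies
\begin{equation}
L_{i,j}=\max\bigl\{L_{i-1,j},\,L_{i,j-1},\,L_{i-1,j-1}+\one[x_i=T_j]\bigr\},
\qquad L_{i,0}=L_{0,j}=0 .
\label{recursion}
\end{equation}
The same probability is a basic quantity of coding theory. For a uniform
text over $q$ letters, $q^n\,\Prob[L_{m,n}\ge\ell]$ is the size of the
insertion--deletion ball $\mathcal B_{n,\ell}(x)$, the set of words obtained
from $x$ by $m-\ell$ deletions and $n-\ell$ insertions. Unlike the size of a
Hamming ball, it depends on the centre. We write
\[
N_q(m,n,\ell)=\max_x|\mathcal B_{n,\ell}(x)| .
\]

Much is known when the indicators in (\ref{recursion}) are replaced by
independent variables of mean $1/q$. This is the Bernoulli matching (BM)
model \cite{Boutet}. Its law of large numbers is due to Sepp\"al\"ainen
\cite{Sepp97}, its Tracy--Widom limit to Majumdar and Nechaev \cite{MN}, and
its tail exponent for local alignment to Bundschuh \cite{Bund}. Priezzhev
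and Sch\"utz \cite{PS} found its distribution at all finite lengths through
a mapping to an exclusion process.

Less is known for actual sequences. Kiwi, Loebl and Matou\v{s}ek \cite{KLM}
proved that two long uniform words of length $n$ have an LCS of length about
$2n/\sqrt q$ when $q$ is large. For local alignment, the gapless theory
\cite{KA} has been extended by approximations for few or expensive gaps
\cite{SY} and by upper bounds from a change of measure \cite{Chan}. The
number $N_q$ is known for insertions only and for deletions only
\cite{CH,Lev}, and for one error of each kind \cite{BEY}. Recent capacity
results \cite{CDR} also concern one kind of error at a time. For linearly
many errors of both kinds, the random-coding bounds of \cite{LTX,HS} rest on
counting the ways of editing a word, which counts many words repeatedly.

In this paper we treat (\ref{recursion}) without the Bernoulli
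approximation. We find a generating function that is multiplied by an
explicit factor with each text letter, apart from a correction caused by
repeated letters in the query. The correction has a fixed sign.
Consequently, for all $q,m,n,\ell$,
\begin{equation}
N_q(m,n,\ell)\le\inf_{0<z<y}\ \Bigl(\frac yz\Bigr)^{m-\ell}
\Bigl(\frac{1+z}{1+y}\Bigr)^{m}(q+y-z)^n .
\label{intro}
\end{equation}
The correction is also exponentially small in the distance between equal
letters. This leads to our main result, Theorem~\ref{thm:ball}. Suppose that
$q$ is large, $m/n$ is bounded above and below, and
$(2+\eta)\sqrt{mn/q}\le\ell\le(1-\eta)\min(m,n)$ for a fixed $\eta>0$. Then
the logarithms of the two sides of (\ref{intro}) differ by
\[
O\bigl(ne^{-cq\ell/n}+\log^2(nq)\bigr).
\]
The theorem gives the same tail formula for every query whose equal letters
are sufficiently far apart. We also derive a significance bound for local
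alignment and the list-decoding threshold of random codes.

The auxiliary Bernoulli variables used below are the stationary boundary
data of the BM model \cite{Sepp97,BEGG}. For last-passage models with
independent weights, exact exponential moments with such boundary data are
due to Rains \cite{Rains} and to Emrah, Janjigian and Sepp\"al\"ainen
\cite{EJS}. We use a one-step form of this idea that holds for every
deterministic profile, and so needs no independence between matches. The
proofs are self-contained.

\section{Mapping of the alignment to the maximum of a random walk}

Let the text letters be independent, with a strictly positive distribution
$\pi$ on $q\ge2$ letters. Extend the query to an infinite sequence and put
$\nu_i=q\pi(x_i)$, so that $\nu_i=1$ for a uniform text. Fix $0<z<y$ and let
$\theta=y/z$. Take independent variables $B_1,B_2,\dots\in\{0,1\}$,
independent of the text, with
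\begin{equation}
s_i:=\Prob[B_i=0]=\frac{z}{z+\nu_i},\qquad
\mu_i:=\E\,\theta^{-B_i}=\frac{z(y+\nu_i)}{y(z+\nu_i)} .
\label{smu}
\end{equation}
We write $\Prob_B$ and $\E_B$ for averages over these variables alone.

A \emph{profile} is a bounded nondecreasing integer function $F$ on
$\{0,1,2,\dots\}$ with $F(0)=0$. With it we associate a walk, its maximum
and a set of sites:
\[
W(i)=F(i)-\sum_{k\le i}B_k,\qquad M=\max_{i\ge0}W(i),\qquad
S=\{i\ge1:W(i-1)=M,\ B_i=0\}.
\]
Almost surely $W(i)\to-\infty$, so $S$ is finite and there is a last site
$\tau$ with $W(\tau)=M$. Since $F$ is nondecreasing, $W(i)=M$ for $i\in S$.

Let $W_j,M_j,S_j$ belong to the profile $F(i)=L_{i,j}$. Iterating
(\ref{recursion}) in $i$ shows that $L_{i,j+1}$ is the maximum of $L_{i,j}$
and of the numbers $L_{k-1,j}+1$ with $k\le i$ and $x_k=T_{j+1}$. Subtract
$B_1+\dots+B_i$ and maximize over $i$. For given $k$ the best choice is
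$i=k$, with value $W_j(k-1)+1-B_k$. Hence
\begin{equation}
M_0=0,\qquad M_{j+1}=M_j+\one\bigl[x_i=T_{j+1}\text{ for some }i\in S_j\bigr].
\label{step}
\end{equation}

The position of $S$ depends on the profile in a complicated way, but its
mean weight does not. For $i\ge1$ and an integer $r$ consider the event
\[
A_{i,r}=\{W(i-1)=r,\quad W(k)\le r\text{ for }k<i,\quad
W(k)+B_i\le r\text{ for }k\ge i\}.
\]
It does not involve $B_i$. Since $\tau=i-1$ forces $B_i=1$, we have
\[
A_{i,r}\cap\{B_i=0\}=\{i\in S,\ M=r\},\qquad
A_{i,r}\cap\{B_i=1\}=\{\tau=i-1,\ M=r\}.
\]
The first probability is therefore $s_i/(1-s_i)=z/\nu_i$ times the second.
Multiplying by $\pi(x_i)$ and summing over $i$ gives, for every profile,
\begin{equation}
\E_B\Bigl[\one[M=r]\sum_{i\in S}\pi(x_i)\Bigr]=\frac zq\,\Prob_B[M=r].
\label{flip}
\end{equation}

For a uniform text more is true. On $A_{i,r}$, changing $B_i$ from $0$ to
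$1$ replaces $S$ by $S\cap[1,i)$. Taking for $i$ the $(k+1)$th element of
$S$ gives
\[
\Prob_B[\,|S|>k,\ M=r]=z\,\Prob_B[\,|S|=k,\ M=r]\qquad(k\ge0).
\]
Thus $|S|$ is independent of $M$, and
\begin{equation}
\Prob_B[\,|S|\ge k]=s^k,\qquad s=\frac z{1+z}.
\label{geom}
\end{equation}

\section{Generating function of the LCS for finite sequences}

We study the generating function
\[
Z_n=\sum_{i\ge0}\mu_1\cdots\mu_i\,\E\,\theta^{L_{i,n}}
\]
through the random variables $\Psi_j=\E_B\theta^{M_j}$, which depend only on
$T_1,\dots,T_j$. We have $\Psi_0=1$, and $M_j\ge W_j(i)$ gives
\begin{equation}
\Psi_j\ge\mu_1\cdots\mu_i\,\theta^{L_{i,j}}\qquad\text{for every }i .
\label{single}
\end{equation}
Put
\[
\Lambda(\varepsilon)=1+(1-\varepsilon)\frac{y-z}{q},\qquad
\Lambda=\Lambda(0),\qquad
D=\sum_{i\in S}\pi(x_i)-\pi\bigl(\{x_i:i\in S\}\bigr).
\]
The defect $D$ is nonnegative, and it vanishes unless a letter occurs twice
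in $S$. Equations (\ref{step}) and (\ref{flip}) give the exact identity
\begin{equation}
\E[\Psi_{j+1}\mid T_1,\dots,T_j]
=\Lambda\Psi_j-(\theta-1)\,\E_B\bigl[\theta^{M_j}D_j\bigr].
\label{master}
\end{equation}
In particular $\Psi_j/\Lambda^j$ is a supermartingale for every query. For a
uniform text the probability of an increase in (\ref{step}) is at most
$\min(|S_j|,q)/q$. By (\ref{geom}), $\E_B\min(|S|,q)=z(1-s^q)$, so in that
case even $\Psi_j/\Lambda(s^q)^j$ is a supermartingale.

To bound the last term of (\ref{master}) we show that, under the weight
$\theta^M$, the walk rarely attains its maximum at two distant sites. Fix a
profile and let
\[
f_i=\theta^{W(i)/2},\qquad
\phi_i^2=\E_Bf_i^2=\mu_1\cdots\mu_i\,\theta^{F(i)},\qquad
\Phi=\sum_{i\ge0}\phi_i^2<\infty .
\]
Independence of the $B_k$ gives, for $i<i'$,
\begin{equation}
\E_B[f_if_{i'}]=\phi_i\phi_{i'}\prod_{i<k\le i'}\rho_k,\qquad
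\rho_k=\frac{\E\,\theta^{-B_k/2}}{\sqrt{\mu_k}}
=\frac{\nu_k+\sqrt{yz}}{\sqrt{(\nu_k+y)(\nu_k+z)}} .
\label{affinity}
\end{equation}
Here $\rho_k$ is the Hellinger affinity of two different Bernoulli laws, and
$\rho=\max_k\rho_k<1$. Let $\kappa=(1+\rho)/(1-\rho)$. From
$2\phi_i\phi_{i'}\le\phi_i^2+\phi_{i'}^2$ we get
$\E_B(\sum_if_i)^2\le\kappa\Phi$. Moreover
$\theta^M\le\sum_if_i^2\le\theta^{M/2}\sum_if_i$. The Cauchy--Schwarz
inequality therefore yields
\begin{equation}
\E_B\theta^M\le\Phi\le\kappa\,\E_B\theta^M .
\label{frame}
\end{equation}
Averaging over the text, $\E\Psi_n\le Z_n\le\kappa\,\E\Psi_n$.

Call the query \emph{$w$-separated} if $x_i=x_{i'}$ with $i<i'$ implies
$i'-i\ge w$. The cyclic query $12\dots q\,12\dots q\dots$ is $q$-separated.
In general
\[
D\le\sum_{i<i',\ x_i=x_{i'}}\pi(x_i)\,\one[i,i'\in S].
\]
If $i,i'\in S$, then $B_i=B_{i'}=0$ and $\theta^M=f_{i-1}f_{i'}$. For
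$i<i'$ with $x_i=x_{i'}$, the computation in (\ref{affinity}) therefore gives
\[
\pi(x_i)\,\E_B\bigl[\theta^M\one[i,i'\in S]\bigr]
\le\pi(x_i)\frac{s_i^2}{\mu_i}\,\rho^{i'-i-1}\phi_{i-1}\phi_{i'}
\le\frac zq\,\rho^{i'-i-1}\,\frac{\phi_{i-1}^2+\phi_{i'}^2}{2},
\]
where we used $\mu_i\ge s_i$ and $\pi(x_i)s_i\le z/q$. In a $w$-separated
query, the $k$th repetition of a letter in either direction is at distance
at least $kw$. Summing and using (\ref{frame}), we obtain
\begin{equation}
\E_B[\theta^MD]\le\frac zq\,\varepsilon_w\,\E_B\theta^M,\qquad
\varepsilon_w=\frac{1+\rho}{1-\rho}\cdot\frac{\rho^{w-1}}{1-\rho^w}.
\label{eps}
\end{equation}
This holds for every profile, so the right side of (\ref{master}) is at
least $\Lambda(\varepsilon_w)\Psi_j$. Together with (\ref{single}) and
(\ref{frame}), this proves the following.

\begin{theorem}\label{thm:gf}
Let the text letters be independent with any strictly positive distribution
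on $q$ letters, and let $0<z<y$. For every query and all $m,n\ge0$,
\begin{equation}
\mu_1\cdots\mu_m\,\E\,\theta^{L_{m,n}}\le\Lambda^n,\qquad
Z_n\le\kappa\Lambda^n .
\label{upper}
\end{equation}
For a uniform text, $\Lambda$ may be replaced by $\Lambda(s^q)$. If the
infinite query is $w$-separated and $\varepsilon_w\le1$, then
\begin{equation}
Z_n\ge\Lambda(\varepsilon_w)^n .
\label{lower}
\end{equation}
\end{theorem}

In the BM model the probability of an increase in (\ref{step}) is
$1-(1-1/q)^{|S_j|}$. By (\ref{geom}) the growth factor there is exactly
\begin{equation}
\Lambda_{\rm BM}=1+\frac{y-z}{q+z}.
\label{BM}
\end{equation}
Thus well separated queries follow a closed formula of their own, with $q$
in place of $q+z$.

\section{Upper tail of the LCS for finite sequences}

From now on the text is uniform. Markov's inequality and
Theorem~\ref{thm:gf} give, for all $0<z<y$,
\begin{equation}
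N_q(m,n,\ell)\le\Bigl(\frac yz\Bigr)^{m-\ell}
\Bigl(\frac{1+z}{1+y}\Bigr)^{m}\bigl(q+(y-z)(1-s^q)\bigr)^n .
\label{ball}
\end{equation}
This implies (\ref{intro}). Put $a=m/n$ and $b=\ell/n$. The relevant
stationary point of (\ref{intro}) is given by
\begin{align}
&K=\frac{q+b-2a+\sqrt{(bq+1)^2-4a(q+b-a)}}{1-b^2},\label{K}\\
&y-z=K-q,\qquad y+z=bK-1,\label{yz}
\end{align}
and the exponent at this point is
\begin{equation}
V_q(a,b)=(a-b)\log\frac yz+a\log\frac{1+z}{1+y}+\log K .
\label{V}
\end{equation}
For $0<\eta<1$ let $\mathcal D_\eta$ be the set of $(a,b)$ with
\[
\eta\le a\le1/\eta,\qquad(2+\eta)\sqrt{a/q}\le b\le(1-\eta)\min(1,a).
\]

\begin{theorem}\label{thm:ball}
For each $\eta\in(0,1)$ there are $c,C>0$ with the following property. Let
$q\ge C$, and let $m,n,\ell$ be positive integers with
$(a,b)=(m/n,\ell/n)\in\mathcal D_\eta$. If $Cb^{-1}\log q\le w\le q$, then
every $w$-separated word $x$ of length $m$ satisfies
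\begin{equation}
0\le nV_q(a,b)-\log|\mathcal B_{n,\ell}(x)|
\le C\bigl(ne^{-cbw}+\log^2(nq)\bigr).
\label{sep}
\end{equation}
The largest ball over all centres satisfies
\begin{equation}
ne^{-Cbq}\le nV_q(a,b)-\log N_q(m,n,\ell)
\le C\bigl(ne^{-cbq}+\log^2(nq)\bigr).
\label{max}
\end{equation}
\end{theorem}

The first inequality in (\ref{max}) shows that an error of this exponential
form is really present. The main task is to extract one prescribed
coefficient from (\ref{lower}). We do so by joining blocks of decreasing
length, each of which corrects the deviation of the earlier ones.
Throughout the proof $q$ is large. The constants $c,C$, and those implied by
$\asymp$ and $O$, depend only on $\eta$ and may change from line to line.

\medskip\noindent\emph{The stationary point.}
Use the variables $\alpha=\log\theta$ and $\beta=-\log\mu$, where $\mu$ is
the common value of the $\mu_i$. They range over $0<\beta<\alpha$, and the
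inverse map is
\begin{equation}
z=\frac{1-e^{\beta-\alpha}}{e^\beta-1},\qquad y=e^\alpha z .
\label{inverse}
\end{equation}
With $\psi=\log\Lambda$, the bound (\ref{upper}) gives
\begin{equation}
\Prob[L_{i,t}\ge r]\le e^{-\alpha r+\beta i+t\psi(\alpha,\beta)},\qquad
e^{\psi(\alpha,\beta)}-1=\frac{(e^\alpha-1)(1-e^{\beta-\alpha})}{q(e^\beta-1)} .
\label{chernoff}
\end{equation}

Let $(a,b)\in\mathcal D_{\eta/2}$ and $\xi=1/(qb^2)$. Then $4a\xi\le1-c$ and
$\xi b=O(q^{-1/2})$. The radicand in (\ref{K}) equals $q^2b^2\Delta$, where
\[
\Delta=(1+\xi b)^2-4a\xi\bigl(1+\xi b^2(b-a)\bigr)\asymp1 .
\]
The number $K$ solves $(1-b^2)K^2-2(q+b-2a)K+q^2-1=0$. By (\ref{yz}) this
equation says that $yz=(a-b)K$. Hence $y-z=qbU_0$, $y=qbU_1$ and $z=U_2/b$,
with
\begin{align*}
&U_0=\frac{b+\sqrt\Delta+\xi b(b-2a)}{1-b^2},\qquad
U_1=\frac{1+(1+b)U_0-\xi b}{2},\\
&U_2=\frac{(a-b)(1+bU_0)}{U_1}.
\end{align*}
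These three functions of $(a,b,\xi)$ lie between positive constants and have
bounded first derivatives. In particular $0<z<y$, and
\begin{equation}
\begin{split}
&e^\psi-1=bU_0\asymp b,\qquad
e^\beta-1=\frac{y-z}{z(1+y)}\asymp b,\qquad
e^{\alpha-\beta}-1=\frac{y-z}{1+z}\ge c,\\
&1-\rho^2=\frac{(\sqrt y-\sqrt z)^2}{(1+y)(1+z)}\asymp b .
\end{split}
\label{sizes}
\end{equation}
Also $(y-z)/K\asymp b$ and $s^q\ge e^{-q/z}\ge e^{-Cbq}$. Since
$bq\ge c\sqrt q$, a factor $cb$ can be absorbed in $e^{-Cbq}$. So
(\ref{ball}) proves the first inequalities in (\ref{sep}) and (\ref{max}).

Both $y$ and $z$ are roots of $u^2-(bK-1)u+(a-b)K=0$, that is, of
$(a-b)/u-a/(1+u)+1/K=0$. These are the stationarity conditions for
(\ref{intro}). In the new variables they read $\partial_\alpha\psi=b$ and
$\partial_\beta\psi=-a$.

Now perturb the point to $(\alpha+h_1,\beta+bh_2)$ with $|h_1|,|h_2|\le c$.
By (\ref{chernoff}) and (\ref{sizes}), the function $\log(e^\psi-1)$ has
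bounded first and second derivatives in $(h_1,h_2)$. Therefore $\psi$ has
second derivatives $O(b)$, and
\begin{equation}
\psi(\alpha+h_1,\beta+bh_2)\le\psi(\alpha,\beta)+bh_1-abh_2+Cb(h_1^2+h_2^2).
\label{taylorpsi}
\end{equation}

Finally define the rate
\[
I(a,b)=\log q-V_q(a,b)=b\alpha-a\beta-\psi .
\]
By (\ref{sizes}), $I\ge-Cb$. Stationarity gives $\partial_aI=-\beta$ and
$\partial_bI=\alpha$. We have
\[
\alpha=\log\frac{U_1}{U_2}-\log\xi,\qquad
\beta=\log\Bigl(1+\frac b{U_2}\Bigr)-\log\Bigl(1+\frac{\xi b}{U_1}\Bigr),
\]
and $\partial_b\xi=-2\xi/b$ at fixed $q$. Differentiating once more gives
\begin{equation}
\partial_a^2I=O(b),\qquad\partial_a\partial_bI=O(1),\qquad
\partial_b^2I=O(1/b).
\label{hessian}
\end{equation}

\medskip\noindent\emph{One block.}
Take any infinite $w$-separated query, an integer $t\ge1$, and a point
$(a,b)\in\mathcal D_{\eta/2}$ at which $\varepsilon_w\le\varepsilon\le1$.
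For $i\ge0$ and $0\le r\le t$ put
\[
\omega(i,r)=\Prob[L_{i,t}=r]\,e^{\alpha r-\beta i-t\psi},\qquad
d=\max\Bigl\{\Bigl|\frac i{at}-1\Bigr|,\Bigl|\frac r{bt}-1\Bigr|\Bigr\}.
\]
By (\ref{lower}) and (\ref{sizes}),
$\sum_{i,r}\omega(i,r)\ge e^{-Cb\varepsilon t}$. On the other hand,
(\ref{chernoff}) at the perturbed point and (\ref{taylorpsi}) give
\[
\omega(i,r)\le\exp\bigl(-h_1(r-bt)+bh_2(i-at)+Cbt(h_1^2+h_2^2)\bigr).
\]
Set one of $h_1,h_2$ to zero and the other to a small constant times
$\pm\min(d,1)$. This yields
\begin{equation}
\omega(i,r)\le e^{-cbt\min(d,d^2)} .
\label{omega}
\end{equation}
For $i\ge tq$ the right side is at most $e^{-cbi}$. These terms sum to at
most $Ctb^{-1}e^{-cbtq}$, which for large $q$ is less than half of the lower
bound on the total. There are only $tq(t+1)$ other terms. Taking the largest
of them and using (\ref{omega}), we find a deterministic pair $(i,r)$ with
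\begin{equation}
-\log\Prob[L_{i,t}=r]\le\alpha r-\beta i-t\psi+CE,\qquad
\min(d,d^2)\le\frac{CE}{bt},
\label{block}
\end{equation}
where $E=b\varepsilon t+\log(tq)$.

\medskip\noindent\emph{Joining the blocks.}
Return to the data of the theorem. Since $w\le q$, the word $x$ extends to
an infinite $w$-separated query: at each step append a letter that is absent
from the last $w-1$ positions. Choose $\sigma=\sigma(\eta)\in(0,1)$ so that
the rectangle
\[
\mathcal R=[ae^{-\sigma},ae^\sigma]\times[be^{-\sigma},be^\sigma]
\]
lies in $\mathcal D_{\eta/2}$. On $\mathcal R$, (\ref{eps}) and
(\ref{sizes}) give $\varepsilon_w\le Cb^{-1}e^{-cbw}$. If the constant in
the hypothesis on $w$ is large enough, then on $\mathcal R$
\[
\varepsilon_w\le\varepsilon:=e^{-c_1bw}\le1/q
\]
for a constant $c_1>0$. Put $n_*=\varepsilon n+C_1b^{-1}\log q$, with a
large constant $C_1$.

Start with $(m_0,n_0,\ell_0)=(m,n,\ell)$, and write $a_k=m_k/n_k$ and
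$b_k=\ell_k/n_k$. As long as $n_k>n_*$, apply (\ref{block}) at $(a_k,b_k)$,
with $t_k=\lfloor n_k/2\rfloor$, to the query with its first $m-m_k$ letters
removed. This gives $i_k,r_k,d_k,E_k$, and we set
\[
(m_{k+1},n_{k+1},\ell_{k+1})=(m_k-i_k,\ n_k-t_k,\ \ell_k-r_k).
\]

We check by induction that $(a_k,b_k)$ stays in $\mathcal R$. Since
$t_k\le n_{k+1}$, both $|a_{k+1}/a_k-1|$ and $|b_{k+1}/b_k-1|$ are at most
$d_k$. While the points are in $\mathcal R$, the last bound in (\ref{block})
is less than $1$ for large $C_1$ and $q$, and so
\[
d_k\le C\sqrt\varepsilon+C\sqrt{\frac{\log(bn_k)+\log q}{bn_k}} .
\]
We have $n_{k+1}\le2n_k/3$, so there are $O(\log(1/\varepsilon))$ steps. The
numbers $bn_k$ decrease geometrically and exceed $C_1\log q$. Hence
\[
\sum_kd_k\le C\sqrt\varepsilon\log(1/\varepsilon)+CC_1^{-1/4}\le\sigma/2
\]
for large $C_1$ and $q$. This closes the induction. In particular all $m_k$
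and $\ell_k$ are positive, so the blocks lie inside $x$.

Let $J_k=n_kI(a_k,b_k)$. The tangent plane of $I$ at $(a_k,b_k)$ is
$(a',b')\mapsto\alpha_kb'-\beta_ka'-\psi_k$. Taylor's formula on
$\mathcal R$ and (\ref{hessian}) give
\[
J_{k+1}\le J_k-(\alpha_kr_k-\beta_ki_k-t_k\psi_k)+Cbn_kd_k^2 .
\]
The last term is at most $CE_k$. By (\ref{block}), the $k$th pair of blocks
therefore has an LCS of length $r_k$ with probability at least
$\exp(J_{k+1}-J_k-CE_k)$.

Let $f\ge0$ be the index at which the procedure stops. Then
$\ell_f\le\min(m_f,n_f)$, so the remaining pieces have a common prefix of
length $\ell_f$ with probability $q^{-\ell_f}$. Also $\ell_f\le Cbn_*$ and
$J_f\ge-Cbn_*$. All these events involve disjoint parts of the text, and
together they imply $L_{m,n}\ge\ell$. Thus
\begin{align*}
-\log\Prob[L_{m,n}\ge\ell]
&\le nI(a,b)+C\sum_{k<f}E_k+Cbn_*\log q\\
&\le nI(a,b)+C\bigl(\varepsilon n\log q+\log^2(nq)\bigr),
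\end{align*}
where we used $f=O(\log n)$. Since $\varepsilon\le1/q$, we have
$\varepsilon\log q\le\sqrt\varepsilon$, and (\ref{sep}) follows. The choice
$w=q$ is allowed for large $q$, because $bq\ge c\sqrt q$. The cyclic word
then gives the second inequality in (\ref{max}). This completes the proof of
Theorem~\ref{thm:ball}.

\section{Significance of local alignments}

Give a match the score $1$, each letter in a gap the score $-g<0$, and a
mismatch the score $-2g$. This is the scoring solved for the BM model in
\cite{Bund}. The best alignment of the prefixes of lengths $i$ and $j$ has
score
\[
G_{i,j}=(1+2g)L_{i,j}-g(i+j).
\]
The local score $H_{m,n}$ is the maximum of the corresponding quantity over
all pairs of substrings of $x_1\dots x_m$ and $T_1\dots T_n$. It lies
between $0$ and $n$.

For $\lambda>0$ choose $\alpha=(1+2g)\lambda$ and $\beta=g\lambda$ in
(\ref{inverse}). Then
$e^{\lambda G_{i,j}}=\mu^i\theta^{L_{i,j}}e^{-g\lambda j}$, and
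\begin{equation}
\frac{\Lambda(\varepsilon)-1}{e^{g\lambda}-1}
=(1-\varepsilon)\frac{Q_g(\lambda)}q,\qquad
Q_g(\lambda)=\frac{(e^{(1+2g)\lambda}-1)(1-e^{-(1+g)\lambda})}
{(e^{g\lambda}-1)^2}.
\label{Q}
\end{equation}

\begin{theorem}\label{thm:local}
Let the text be uniform on $q\ge2$ letters, and let $g,\lambda>0$.

(i) If $Q_g(\lambda)\le q$, then for every query, all $m,n\ge1$ and all $h>0$,
\begin{equation}
\Prob[H_{m,n}\ge h]\le mn\,e^{-\lambda h}.
\label{KA}
\end{equation}

(ii) Let $\varepsilon_q$ be given by (\ref{eps}) with $w=q$ and the above
parameters. If $(1-\varepsilon_q)Q_g(\lambda)>q$, then for the cyclic query
there is no constant $A$ such that
$\Prob[H_{m,n}\ge h]\le A\,mn\,e^{-\lambda h}$ for all $m,n,h$.

(iii) Fix $g$ and let $q$ be large. If $\lambda_q$ is the largest root of
$Q_g(\lambda)=q$, then (ii) applies to $\lambda_q+2^{-q}$.
\end{theorem}

For (i), equations (\ref{Q}) and (\ref{master}) show that
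$\Psi_je^{-g\lambda j}$ is a nonnegative supermartingale starting at $1$. By
(\ref{single}) it is at least $e^{\lambda G_{i,j}}$ for every $i$. The
maximal inequality for such supermartingales shows that $G_{i,j}\ge h$ for
some $i,j$ with probability at most $e^{-\lambda h}$. The query is
arbitrary, so this applies to each of the $mn$ pairs of starting positions.
Summing gives (\ref{KA}).

For (ii), suppose that such an $A$ exists. Integrating over $0<h\le n$ gives
$\E e^{\lambda H_{m,n}}\le1+A\lambda mn^2$. Take $m=\lceil(1+g)n/g\rceil$.
Then $G_{i,n}\le H_{m,n}$ for $i\le m$, and $G_{i,n}\le-g(i-m)$ for $i>m$.
So $Z_ne^{-g\lambda n}=\sum_i\E e^{\lambda G_{i,n}}$ grows at most
polynomially in $n$. This contradicts (\ref{lower}), since
$\Lambda(\varepsilon_q)>e^{g\lambda}$ by (\ref{Q}).

For (iii), note that $Q_g$ is bounded on bounded intervals, and that
$(\log Q_g)'\to1$ as $\lambda\to\infty$. Hence $\lambda_q$ exists for large
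$q$ and tends to infinity. At $\lambda=\lambda_q+2^{-q}$ we have
$Q_g(\lambda)\ge q\exp(2^{-q-1})$. Also $z\to0$ and $y\to\infty$, so
$\rho\le y^{-1/2}+z^{1/2}\to0$ and eventually $\varepsilon_q\le4^{-q}$. The
condition of (ii) follows.

For example, with $q=4$ and $g=2$ the bound (\ref{KA}) holds with
$\lambda=1.235$. The BM exponent, obtained from
$\Lambda_{\rm BM}=e^{g\lambda}$, is about $1.266$. With $q=20$ and $g=1$ one
finds $\lambda_q\approx2.884$ and $\varepsilon_q\approx10^{-10}$, so the
exponent is optimal to within $10^{-9}$.

Part (i) remains true if any penalty is increased. It also holds for a
dependent text in which every letter has conditional probability at most
$1/q$ given the past. Indeed, with $\nu_i=1$, its proof uses only that the
probability of an increase in (\ref{step}) is at most $|S_j|/q$.

\section{Thermodynamic limit}

Fix a large $q$ and $(a,b)\in\mathcal D_\eta$, and let $n\to\infty$ with
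$m/n\to a$ and $\ell/n\to b$. By Theorem~\ref{thm:ball}, applied with
$\eta/2$, every limit point of $n^{-1}\log N_q(m,n,\ell)$ lies in the interval
\begin{equation}
\bigl[\,V_q(a,b)-Ce^{-cbq},\ V_q(a,b)-e^{-Cbq}\,\bigr].
\label{limit}
\end{equation}
Since $bq\ge c\sqrt q$, the error is smaller than every power of $1/q$
throughout $\mathcal D_\eta$.

We compare this with the usual estimate
$\binom m\ell\sum_{k\le n-\ell}\binom nk(q-1)^k$, which first chooses a
subsequence of $x$ and then a supersequence of it. Let $\mathcal H$ be the
binary entropy in natural units. For fixed $a,b$, expanding (\ref{V}) gives
\[
V_q=(1-b)\log q+\mathcal H(b)+a\mathcal H(b/a)
-\frac{(1-b)(2a-b)}{bq}+O(q^{-2}).
\]
The exponent of the usual estimate exceeds this by
$2(1-b)(a-b)/(bq)+O(q^{-2})$. Closer to the typical length, that estimate
fails already at leading order. For $a=1$ and $b=\chi/\sqrt q$ with fixed
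$\chi>2$,
\[
\sqrt q\,I(1,b)\longrightarrow
2\chi\,{\rm arccosh}(\chi/2)-2\sqrt{\chi^2-4}\qquad(q\to\infty),
\]
whereas the usual estimate gives $2\chi\log(\chi/e)$, which says nothing for
$\chi\le e$. The limit is Sepp\"al\"ainen's upper-tail rate function for
increasing sequences among Poisson points \cite{Sepp98}.

Equation (\ref{limit}) also locates the list-decoding threshold of random
codes. Encode $\lceil q^{Rn}\rceil$ messages by independent uniform words of
length $n$, and let an adversary make $n-\ell$ deletions and $m-\ell$
insertions. The list of a received word $x$ consists of the messages whose
codewords lie in $\mathcal B_{n,\ell}(x)$.

If $R\log q<I(a,b)$, the probability that some list has at least $k$ entries
is at most $q^m(\lceil q^{Rn}\rceil q^{-n}N_q)^k$. This tends to zero for a
large constant $k$. If $R\log q>I(a,b)+Ce^{-cbq}$, the list size of the
cyclic word is binomial with an exponentially large mean. By Chebyshev's
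inequality it is then exponentially large with probability tending to one.
The threshold rate of uniformly random codes is therefore
\[
1-\frac{V_q(a,b)}{\log q}+O(e^{-cbq}).
\]

\section{Conclusions}

We have studied the LCS of a fixed query and a random text with all
correlations between matches retained. Subtracting an independent Bernoulli
walk from the LCS profile leads to the exact relation (\ref{master}), whose
only non-explicit term comes from repeated letters. The sign of this term
gives finite-size tail bounds for every query. Its exponential decay shows
that, over a large alphabet, well separated queries attain these bounds with
the accuracy stated in Theorems~\ref{thm:ball} and~\ref{thm:local}.

The matching lower bounds need this separation. They do not apply to a long
random query, and so they do not determine the Chv\'atal--Sankoff constants.
For a fixed alphabet the exponentially small correction in (\ref{limit}) is
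nonzero, and we have not found its exact value or the centres that minimize
it. It would also be interesting to replace the term $\log^2(nq)$ in
Theorem~\ref{thm:ball} by an exact prefactor, which would bring the result
closer to the finite-size formula \cite{PS} of the Bernoulli model.

\end{document}
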